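\documentclass[a4paper,10pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A short convergence proof for the Martingale Sinkhorn Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hasenbichler, Joseph, Loeper, Ob\l\'oj and Pammer proved that the normalised
iterates of the Martingale Sinkhorn Algorithm have limit points, and that all of
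them are Bass potentials. Their theorem holds in any dimension, for irreducible
marginals with a finite moment of order $p>1$. We give a short proof under the
same hypotheses. We read the algorithm as alternating minimisation of a
non-negative Fenchel--Young gap. Descent then follows from a truncation and
Fatou's lemma, with no approximation of the marginals. Compactness of the
potentials follows from the moment bound at a single starting point of the
martingale.
\end{abstract}

\maketitle

\section{Introduction}

Quadratic optimal transport is solved by gradients of convex functions
\citep{Br,McC}, and its dynamic form, due to \citet{BB}, moves particles along
straight lines. The martingale version of the dynamic problem, studied by
\citet{BBHK}, asks for the martingale with given initial and terminal laws that
best imitates Brownian motion. For irreducible marginals with second moments,
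\citet{BBST} showed that the solution again comes from a convex gradient. It is a
\emph{Bass martingale}, named after the construction of \citet{Bass}.

The Martingale Sinkhorn Algorithm searches for the underlying convex function by
fitting the two marginals in turn. \citet{HJLOP} proved that its limit points
generate Bass martingales in every dimension, assuming only irreducibility and a
moment of order $p>1$. The obstacle in this generality is that the iterates need
not be integrable, so the terms of the dual objective cannot be handled
separately.

This paper gives a shorter proof of their theorem. We keep the terms together in
one non-negative integrand, which each half of an iteration minimises. Apart from
basic measure theory, the proof uses McCann's theorem on monotone maps and
textbook convex analysis.

Section~\ref{sec:setting} describes the algorithm, states the result and compares
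the proof with earlier work. Section~\ref{sec:proof} proves the result in its
full form, Theorem~\ref{thm:full}. Appendix~\ref{sec:aux} supplies two standard
arguments and treats marginals carried by a proper affine subspace.

\medskip
\noindent\textbf{Notation.}
We write $\mathcal P_p(\R^d)$ for the probability measures with finite $p$-th
moment, $T_\#\rho$ for an image measure, and $\gamma$ for the standard Gaussian
law on $\R^d$. Convex functions take values in $(-\infty,\infty]$, and are
\emph{proper} if $\dom v=\{v<\infty\}$ is non-empty. The conjugate of $v$ is
$v^\star(z)=\sup_y\{y\cdot z-v(y)\}$. We put
\[
 (f*\gamma)(b)=\int f(b+z)\,\gamma(\dd z),\qquad
 v^C=(v^\star*\gamma)^\star,\qquad
 G_v(y,z)=v(y)+v^\star(z)-y\cdot z .
\]
For proper $v$, the \emph{Fenchel--Young gap} $G_v(y,z)$ lies in $[0,\infty]$ and
vanishes exactly when $z\in\partial v(y)$.

\section{Bass potentials and the Martingale Sinkhorn Algorithm}\label{sec:setting}

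\subsection{The martingale Benamou--Brenier problem}

Let $\mu_0,\mu_1\in\mathcal P_1(\R^d)$. A coupling
$\pi(\dd x,\dd y)=\mu_0(\dd x)\pi_x(\dd y)$ of these measures is a
\emph{martingale coupling} if $\pi_x$ has barycentre $x$ for $\mu_0$-a.e.\ $x$.
One exists precisely when $\mu_0,\mu_1$ are in convex order \citep{Str}. The pair
is \emph{irreducible} if, whenever $\mu_0(A)>0$ and $\mu_1(B)>0$, some martingale
coupling charges $A\times B$. We denote by $m$ the common barycentre, and by $I$
the relative interior of the convex hull of $\supp\mu_1$. If $I$ is not open,
gradients of $v^C$ are taken within the affine hull of $I$; see
Appendix~\ref{sec:degenerate}.

The dual of the martingale Benamou--Brenier problem is to minimise
\[
 \Ecal(v)=\int v\,\dd\mu_1-\int v^C\,\dd\mu_0
\]
over convex $v\in L^1(\mu_1)$, see \citet{BBST}. This only serves as motivation,
as we use no duality theorem.

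Call $v$ \emph{admissible} if it is lower semicontinuous (l.s.c.), convex and
finite on $I$, and $v^\star*\gamma$ is proper. An admissible $v$ is a \emph{Bass
potential}, with \emph{Bass measure} $\alpha=(\nabla v^C)_\#\mu_0$, if
\begin{equation}\label{eq:bass}
 (\nabla v^\star)_\#(\alpha*\gamma)=\mu_1
 \quad\text{and}\quad
 \int\nabla v^\star\bigl(\nabla v^C(x)+z\bigr)\,\gamma(\dd z)=x
 \quad\text{for $\mu_0$-a.e.\ }x .
\end{equation}
For a Brownian motion $B$ with $B_0\sim\alpha$, the Bass martingale
$\E[\nabla v^\star(B_1)\mid B_t]$, $0\le t\le1$, then runs from $\mu_0$ to
$\mu_1$. A Bass potential is determined by its restriction to $I$
(Lemma~\ref{lem:preserve}), and we identify the two.

\subsection{Main Results}

The hypotheses are those of \citet{HJLOP}:
\begin{itemize}
\item[(A1)] $\mu_0,\mu_1\in\mathcal P_p(\R^d)$ for some $p>1$, and the pair is in
convex order and irreducible;
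\item[(A2)] $v_0$ is l.s.c., convex and $\mu_1$-integrable;
\item[(A3)] $v_0^\star*\gamma$ is proper.
\end{itemize}

\medskip
\noindent\textbf{The Martingale Sinkhorn Algorithm.} For $i=1,2,\dots$:
\begin{enumerate}
\item set $a_i=\nabla v_{i-1}^C$ and $\alpha_i=(a_i)_\#\mu_0$;
\item choose an l.s.c.\ convex $v_i$ with
$(\nabla v_i^\star)_\#(\alpha_i*\gamma)=\mu_1$.
\end{enumerate}

\medskip
The following is Theorem~2.1 of \citet{HJLOP}. Their detailed version,
Theorem~3.10, is contained in Theorem~\ref{thm:full} below.

\begin{theorem}[Limit points]\label{thm:short}
Assume \textup{(A1)--(A3)}. One can add affine functions to the $v_i$, and
translate the $\alpha_i$ accordingly, so that the following holds. The potentials
have accumulation points on $I$, and each of these is a Bass potential. Along any
subsequence on which the potentials converge pointwise on $I$, the measures
converge weakly to the Bass measure of the limit.
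\end{theorem}

The proof is organised around one functional. Let $(X,Y)$ follow a fixed
martingale coupling, let $Z\sim\gamma$ be independent of $(X,Y)$, and set
\begin{equation}\label{eq:Phi}
 \Phi(v,a)=\E\bigl[G_v\bigl(Y,\,a(X)+Z\bigr)\bigr]\in[0,\infty].
\end{equation}
Step~(1) of the algorithm minimises $\Phi$ over Borel maps $a$, and step~(2)
minimises it over $v$. This gives a uniform bound on $\Phi(v_i,a_i)$, from which
we obtain compactness. It also shows that the gains made in step~(1) are
summable. Hence $a_i$ almost solves the problem that $a_{i+1}$ solves exactly,
and this identifies the limit points.

The moment condition cannot be relaxed to $p=1$.

\begin{example}
On $\R$, let $f(z)=e^{z^2/2}(4+z^2)^{-2}$. This function is even and log-convex,
and $|f'|\le|z|f$. Put $\mu_1=(f')_\#\gamma$ and $v_0=f^\star$. Since $z^2f$ is
$\gamma$-integrable and $v_0(f'(z))=zf'(z)-f(z)$, we have
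$\mu_1\in\mathcal P_1(\R)$ and $v_0\in L^1(\mu_1)$. Let
$\mu_0=\frac12(\delta_{-c}+\delta_c)$, where $2c=\int|y|\,\dd\mu_1$. The
martingale kernel $\pi_{\pm c}=(1\pm\frac12\operatorname{sgn})\mu_1$ shows that
the pair is irreducible. Now $f*\gamma$ is finite at $0$ and nowhere else. So
$v_0^C$ is constant, $\alpha_1=\delta_0$, and the algorithm never leaves $v_0$,
up to constants. But the second condition in \eqref{eq:bass} fails, because
$\int f'\,\dd\gamma=0\ne\pm c$.
\end{example}

\subsection{Related Literature}

On the line, the algorithm is the fixed-point iteration of \citet{CHL}, whose
convergence was analysed by \citet{AMP}. To our knowledge, the only earlier proof
of Theorem~\ref{thm:short} at this level of generality is that of \citet{HJLOP}.
Their strategy was adapted by \citet{Mar} to state-dependent reference laws with
compactly supported marginals. Related schemes are treated by \citet{AM} in
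dimension one and by \citet{HPT} for the Schr\"odinger--Bass bridge.

From \citet{HJLOP} we keep the plan of combining descent with compactness, the
normalisation, and the use of a coupling whose kernels have full support. The
three main steps are done differently.
\begin{itemize}
\item \emph{Descent.} Their Lemma~3.7 restricts $\mu_0$ to compact sets, solves a
new transport problem for each restriction, and passes to the limit by Sobolev
compactness. Our Lemma~\ref{lem:descent} works directly with the given marginals.
\item \emph{Compactness.} Their Lemma~3.9 bounds the $v_i$ locally on $I$ by
decomposing the martingale kernel and making measurable selections. Growth
estimates for the $v_i^\star$ are proved separately. Our Lemma~\ref{lem:tight}
gets compactness of the $v_i^\star$ from H\"older's inequality, and needs
irreducibility only to see that the limit potential is finite on $I$.
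\item \emph{Limit points.} They take limits of two consecutive potentials and
show that strict descent is stable under epi-convergence (their Corollary~3.8).
We follow a single potential and use that a summable sequence tends to zero.
\end{itemize}

Several ingredients have earlier sources. The truncation in
Lemma~\ref{lem:descent} is the device that \citet{ST} and
\citet[Lemma~1.1]{BS} use for non-integrable Kantorovich potentials. A related
cancellation appears in \citet[Theorem~2.3]{Mar}. The relaxed dual objective, the
differentiability of $v^C$, and the idea of controlling potentials from one
starting point are found in \citet{BBST}. Couplings with maximal support go back
to \citet{DMT}. Minimising $\Phi$ over $v$ leads formally to the Bass functional
of \citet{BST}.

Finally, \citet{BHP} showed that for $d\ge2$ a Bass martingale between
irreducible marginals need be neither unique nor optimal. Like the original
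theorem, Theorem~\ref{thm:short} asserts neither property for the limits.

\section{Convergence of the Martingale Sinkhorn Algorithm}\label{sec:proof}

We assume (A1)--(A3), and also that $I$ is open in $\R^d$. The last assumption is
removed in Appendix~\ref{sec:degenerate}. Besides the basic rules for conjugates
and subgradients, we use three facts.
\begin{itemize}
\item[(M)] \citep{McC} If $\rho$ is an absolutely continuous probability measure,
some convex function $f$, finite $\rho$-a.e., satisfies
$(\nabla f)_\#\rho=\mu_1$, and $\nabla f$ is $\rho$-a.e.\ unique. The measure
$\rho=\alpha*\gamma$ has a positive density, so in that case $f$ is finite
everywhere and unique up to a constant.
\item[(C)] \citep[Theorems~10.8, 10.9 and~24.5]{R} Consider finite convex
functions $h_i$ on an open convex set. If they are pointwise bounded, a
subsequence converges pointwise. If they converge pointwise to a finite function
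$h$, the convergence is locally uniform, and $\nabla h_i(z_i)\to\nabla h(z)$
whenever $z_i\to z$ and these gradients exist.
\item[(F)] If $\supp\rho=\supp\mu_1$, a convex function that is finite
$\rho$-a.e.\ is finite on $I$. Indeed, the closure of its domain contains $I$,
and a convex set has the same interior as its closure.
\end{itemize}
In particular, $v_0$ is admissible.

\begin{lemma}[The $C$-transform]\label{lem:C}
Let $v$ be admissible. Then $v^\star$ is finite, $(v^C)^\star=v^\star*\gamma$,
$v^C\le v$, and $v^C$ is finite and differentiable on $I$. If $v^\star*\gamma$ is
finite everywhere, then
$\int\nabla v^\star(\nabla v^C(x)+z)\,\gamma(\dd z)=x$ for all $x\in I$.
\end{lemma}

\begin{proof}
Put $f=v^\star$ and $g=f*\gamma$. As $f$ has an affine minorant, $g$ is convex,
l.s.c.\ by Fatou's lemma, and at least $f$ by Jensen's inequality. Hence
$(v^C)^\star=g$ and $v^C\le v$, so the proper function $v^C$ is finite on $I$.
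Since $g$ is finite somewhere, the convex function $f$ is finite almost
everywhere, and therefore everywhere.

For $x\in I$, the non-empty set $\partial v^C(x)$ consists of the minimisers of
$b\mapsto g(b)-x\cdot b$. Differentiability at $x$ follows if there is only one.
Suppose $b+e$ and $b-e$ are minimisers. Then $g(b+e)+g(b-e)=2g(b)$, so the
continuous non-negative function $f(\cdot+e)+f(\cdot-e)-2f$ vanishes identically.
Thus $k\mapsto f(ke)$ is affine on $\mathbb Z$. Choose $t>0$ with
$x\pm te\in I$. The Fenchel--Young inequality gives, for all $k\ge1$,
\[
 2f(0)=f(ke)+f(-ke)\ge 2kt|e|^2-v(x+te)-v(x-te),
\]
which forces $e=0$.

For $0<|t|\le1$ and any $e\in\R^d$, the quotient $(f(z+te)-f(z))/t$ lies between
$f(z)-f(z-e)$ and $f(z+e)-f(z)$. If $g$ is finite, dominated convergence
therefore gives $\nabla g=(\nabla f)*\gamma$. The last claim is the first-order
condition at the minimiser $\nabla v^C(x)$.
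\end{proof}

Irreducibility enters only through the next statement, whose proof is recalled in
Appendix~\ref{sec:standard}.

\begin{proposition}[A coupling with full support]\label{prop:spread}
There is a martingale coupling $\pi$ with $\supp\pi_x=\supp\mu_1$ for
$\mu_0$-a.e.\ $x$. Moreover, $\mu_0(I)=1$ and $m\in I$.
\end{proposition}

The condition $p>1$ is used only through the following lemma.

\begin{lemma}[Gaussian compactness]\label{lem:gauss}
For $M<\infty$, let $\mathcal K_M$ be the set of convex $f\colon\R^d\to\R$ with
$f(0)=0$ and $\int|\nabla f|^p\,\dd\gamma\le M$. Then $f*\gamma$ is finite for
all $f\in\mathcal K_M$. Every sequence in $\mathcal K_M$ has a subsequence along
which $f_i\to f$ and $f_i*\gamma\to f*\gamma$ locally uniformly, where $f$ and
$f*\gamma$ are finite and convex.
\end{lemma}

\begin{proof}
For $f\in\mathcal K_M$, convexity gives $-f(-z)\le f(z)\le z\cdot\nabla f(z)$, so
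that $|f(z)|\le|z|\,(|\nabla f(z)|+|\nabla f(-z)|)$ a.e. Fix $1<r<p$ and
$b\in\R^d$. By a change of variables and H\"older's inequality,
\begin{equation}\label{eq:holder}
 \int|f(b+z)|^r\,\gamma(\dd z)\le\int|f(z)|^re^{b\cdot z}\,\gamma(\dd z)
 \le\bigl(2M^{1/p}\bigr)^r\,
 \bigl\||z|^re^{b\cdot z}\bigr\|_{L^{p/(p-r)}(\gamma)}<\infty .
\end{equation}
Thus $(f*\gamma)(b)$ is bounded uniformly over $\mathcal K_M$. So is $f(b)$,
because $-(f*\gamma)(-b)\le-f(-b)\le f(b)\le(f*\gamma)(b)$. By (C), a subsequence
converges locally uniformly to a finite convex $f$. By \eqref{eq:holder}, the
functions $f_i(b+\cdot)$ are uniformly $\gamma$-integrable. Hence
$(f_i*\gamma)(b)\to(f*\gamma)(b)\in\R$ for every $b$, and (C) makes this
convergence locally uniform.
\end{proof}

\begin{lemma}[Structure of the iterates]\label{lem:preserve}
Let $\alpha$ be a probability measure and $f$ a finite convex function with
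$(\nabla f)_\#(\alpha*\gamma)=\mu_1$. Then $f*\gamma$ is finite, and $v=f^\star$
is admissible, finite $\mu_1$-a.e., and determined by its restriction to $I$.
\end{lemma}

\begin{proof}
Since $\mu_1\in\mathcal P_p(\R^d)$, there is a $b$ with
$\int|\nabla f(b+z)|^p\,\gamma(\dd z)<\infty$. Lemma~\ref{lem:gauss}, applied to
$f(b+\cdot)-f(b)$, shows that $f*\gamma$ is finite. The identity
$v(\nabla f(z))=z\cdot\nabla f(z)-f(z)$ shows that $v$ is finite $\mu_1$-a.e.,
hence on $I$ by (F).

If $y\notin\bar I$, choose $e$ with
$e\cdot y>\sigma:=\sup_{y'\in I}e\cdot y'$. As $\nabla f\in\bar I$ a.e., for each
$t>0$ we have $f(z+te)-f(z)\le t\sigma$ for a.e.\ $z$, and so for all $z$. Thus
$v(y)\ge t(e\cdot y-\sigma)-f(0)$ for all $t>0$, that is, $v(y)=\infty$. On the
boundary of $I$, the l.s.c.\ convex function $v$ equals its limit along segments
from $I$ \citep[Corollary~7.5.1]{R}.
\end{proof}

By induction, Lemmas~\ref{lem:C} and~\ref{lem:preserve} and fact (M) show that
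the algorithm is well defined, with admissible iterates. We write
$f_i=v_i^\star$ and $g_i=f_i*\gamma$, both finite for $i\ge1$.

For an affine function $\ell(y)=\beta\cdot y+c$ we have
\begin{equation}\label{eq:shift}
 (v+\ell)^\star=v^\star(\cdot-\beta)-c,\qquad (v+\ell)^C=v^C+\ell .
\end{equation}
We normalise the iterates by setting
\begin{equation}\label{eq:norm}
 \hat v_i=v_i+\ell_i,\qquad
 \ell_i(y)=-v_i^C(m)-\nabla v_i^C(m)\cdot(y-m).
\end{equation}
This $\ell_i$ is the unique affine function for which $\hat v_i^C\ge0$ and
$\hat v_i^C(m)=0$.

\medskip
From now on, $\Phi$ is defined by \eqref{eq:Phi} with $(X,Y)$ distributed
according to the coupling $\pi$ of Proposition~\ref{prop:spread}. For admissible
$v$ and Borel $a\colon I\to\R^d$, conditioning on $X$ gives
\begin{equation}\label{eq:cond}
 \Phi(v,a)=\int\Bigl[\int v\,\dd\pi_x+(v^\star*\gamma)(a(x))-x\cdot a(x)\Bigr]
 \mu_0(\dd x),
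\end{equation}
where the bracket is non-negative. Adding and subtracting $v^C(x)$ yields
\begin{equation}\label{eq:split}
 \Phi(v,a)=\int\Bigl[\int v\,\dd\pi_x-v^C(x)\Bigr]\mu_0(\dd x)
 +\int G_{v^C}(x,a(x))\,\mu_0(\dd x).
\end{equation}
Both integrands are non-negative, the first by Jensen's inequality and
$v^C\le v$. The first integral is the relaxed dual objective and does not involve
$a$. The second vanishes for $a=\nabla v^C$. Since $v_0\in L^1(\mu_1)$ and
$v_0^C$ has an affine minorant, it follows that
\begin{equation}\label{eq:start}
 \Phi(v_0,a_1)=\Ecal(v_0)<\infty .
\end{equation}

\begin{lemma}[Descent]\label{lem:descent}
Let $\varepsilon_i(x)=G_{v_i^C}(x,a_i(x))\ge0$. For every $i\ge1$,
\begin{equation}\label{eq:descent}
 \Phi(v_i,a_{i+1})+\int\varepsilon_i\,\dd\mu_0
 =\Phi(v_i,a_i)\le\Phi(v_{i-1},a_i).
\end{equation}
Consequently $\sup_i\Phi(v_i,a_i)<\infty$, and $\varepsilon_i\to0$ $\mu_0$-a.e.
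\end{lemma}

\begin{proof}
The equality follows from \eqref{eq:split}. For the inequality, we may assume by
induction and \eqref{eq:start} that $\Phi(v_{i-1},a_i)<\infty$. Put
\[
 W=a_i(X)+Z,\qquad Y'=\nabla f_i(W),\qquad \Gamma=G_{v_{i-1}}(Y,W).
\]
Then $\Gamma$ is integrable, $Y'$ has the same law $\mu_1$ as $Y$, and
$G_{v_i}(Y',W)=0$. Both $v_{i-1}$ and $v_i$ are finite $\mu_1$-a.e., so we may
set $\varphi=v_{i-1}-v_i$ and $\psi=f_i-f_{i-1}$. Almost surely,
\[
 \varphi(Y)-\psi(W)=\Gamma-G_{v_i}(Y,W)\le\Gamma,
 \qquad
 \varphi(Y')-\psi(W)=G_{v_{i-1}}(Y',W)\ge0 .
\]
Let $T_k(t)=\max\{-k,\min\{t,k\}\}$ and $D_k=T_k(\varphi(Y))-T_k(\psi(W))$. The
map $T_k$ is non-decreasing and $1$-Lipschitz, and $\Gamma\ge0$, so the first
relation gives $D_k\le\Gamma$. Since $T_k$ is bounded and $Y'$ has the law of
$Y$, the second gives
\[
 \E[D_k]=\E\bigl[T_k(\varphi(Y'))-T_k(\psi(W))\bigr]\ge0 .
\]
As $0\le\Gamma-D_k\to G_{v_i}(Y,W)$ almost surely, Fatou's lemma yields
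\[
 \Phi(v_i,a_i)\le\liminf_{k\to\infty}\E[\Gamma-D_k]\le\E[\Gamma]
 =\Phi(v_{i-1},a_i).
\]
Iterating \eqref{eq:descent} bounds both $\Phi(v_i,a_i)$ and
$\int\sum_i\varepsilon_i\,\dd\mu_0$ by $\Phi(v_0,a_1)$.
\end{proof}

To pass from conjugates back to potentials, we use the stability of minimisers of
coercive convex functions. A proof is included in Appendix~\ref{sec:standard}.

\begin{lemma}[Stability of minimisers]\label{lem:argmin}
Let $h_i,h\colon\R^d\to\R$ be convex with $h_i\to h$ locally uniformly, and let
$h^\star$ be finite near $x$. Then $h_i^\star(x)\to h^\star(x)$. If $h^\star$ is
differentiable at $x$ and $G_{h_i^\star}(x,b_i)\to0$, then
$b_i\to\nabla h^\star(x)$. In particular, in that case
$\nabla h_i^\star(x)\to\nabla h^\star(x)$ when these gradients exist.
\end{lemma}

\begin{lemma}[Tightness]\label{lem:tight}
Every subsequence of the iterates has a further subsequence along which
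\begin{equation}\label{eq:conv}
 \hat v_i^\star\to v^\star\quad\text{and}\quad
 \hat v_i^\star*\gamma\to v^\star*\gamma\qquad\text{locally uniformly on }\R^d,
\end{equation}
for some admissible $v$ with $v^\star*\gamma$ finite.
\end{lemma}

\begin{proof}
Consider the non-negative functions
\[
 H_i(x)=\Bigl[\int v_i\,\dd\pi_x+g_i(a_i(x))-x\cdot a_i(x)\Bigr]
 +\int\bigl|\nabla f_i(a_i(x)+z)\bigr|^p\,\gamma(\dd z).
\]
By \eqref{eq:cond}, $\int H_i\,\dd\mu_0=\Phi(v_i,a_i)+\int|y|^p\,\dd\mu_1$, which
is bounded by Lemma~\ref{lem:descent}. By Fatou's lemma, $\liminf H_i<\infty$
$\mu_0$-a.e.\ along the given subsequence. So we can fix one point $x_0$, for
which $\pi_{x_0}$ has barycentre $x_0$ and support $\supp\mu_1$, and a further
subsequence along which $H_i(x_0)\le M<\infty$. Put $b_i=a_i(x_0)$ and
\[
 u_i(y)=v_i(y)-b_i\cdot y+f_i(b_i)\ge0,
 \qquad\text{so that}\qquad u_i^\star=f_i(b_i+\cdot)-f_i(b_i).
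\]
Each of the two terms of $H_i(x_0)$ is at most $M$. As $f_i\le g_i$, this gives
\[
 \int u_i\,\dd\pi_{x_0}\le M\qquad\text{and}\qquad u_i^\star\in\mathcal K_M .
\]
By Lemma~\ref{lem:gauss}, after another extraction $u_i^\star\to f$ and
$u_i^\star*\gamma\to f*\gamma$ locally uniformly, with finite limits. Let
$u=f^\star$, so that $u^\star=f$. Passing to the limit in
$u_i(y)\ge y\cdot z-u_i^\star(z)$ and maximising over $z$ shows that
$u\le\liminf u_i$. By Fatou's lemma, $u$ is finite $\pi_{x_0}$-a.e. By (F), it is
finite on $I$, and hence admissible.

It remains to change the normalisation. By \eqref{eq:shift} and \eqref{eq:norm},
$\hat v_i=u_i+\lambda_i$, where $-\lambda_i$ is the tangent to $u_i^C$ at $m$. By
Lemmas~\ref{lem:C} and~\ref{lem:argmin}, the coefficients of $\lambda_i$ converge
to those of an affine function $\lambda$. By \eqref{eq:shift}, $v=u+\lambda$
satisfies \eqref{eq:conv}.
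\end{proof}

Two measures are naturally attached to $\hat v_i$, namely
\[
 \tilde\alpha_i=(a_i+\nabla\ell_i)_\#\mu_0
 \qquad\text{and}\qquad
 \hat\alpha_i=(\nabla\hat v_i^C)_\#\mu_0 .
\]
They are the translates by $\nabla\ell_i$ of $\alpha_i$ and $\alpha_{i+1}$,
respectively. The theorem covers both, and so implies Theorem~\ref{thm:short}.

\begin{theorem}[Limit points, full statement]\label{thm:full}
Assume \textup{(A1)--(A3)}, and normalise the iterates by \eqref{eq:norm}, so
that $\hat v_i^C\ge0$ and $\hat v_i^C(m)=0$.
\begin{enumerate}
\item Every subsequence has a further subsequence along which $\hat v_i$
converges locally uniformly on $I$ to a Bass potential, while $\tilde\alpha_i$
and $\hat\alpha_i$ converge weakly to its Bass measure. In particular,
$(\hat v_i)$ has an epi-accumulation point on $I$, and $(\tilde\alpha_i)$ and
$(\hat\alpha_i)$ are tight.
\item If a subsequence $\hat v_{i_k}$ converges on $I$ to $\hat v$, pointwise or
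in the sense of epi-convergence, then $\hat v$ is a Bass potential, and
$\tilde\alpha_{i_k}$ and $\hat\alpha_{i_k}$ converge weakly to its Bass measure.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Claim 1.} Take the further subsequence and the function $v$ given by
Lemma~\ref{lem:tight}. Put $a=\nabla v^C$, $\alpha=a_\#\mu_0$ and
$\hat a_i=a_i+\nabla\ell_i$. Lemma~\ref{lem:argmin} with $h_i=\hat v_i^\star$
gives $\hat v_i\to v$ on $I$, locally uniformly by (C).

By \eqref{eq:shift}, $G_{\hat v_i^C}(x,\hat a_i(x))=\varepsilon_i(x)$, which tends
to $0$ for $\mu_0$-a.e.\ $x$ by Lemma~\ref{lem:descent}. Hence
Lemma~\ref{lem:argmin} with $h_i=\hat v_i^\star*\gamma$ gives
\[
 \hat a_i\to a\quad\mu_0\text{-a.e.},\qquad
 \nabla\hat v_i^C\to a\quad\text{on }I .
\]
Thus $\tilde\alpha_i$ and $\hat\alpha_i$ converge weakly to $\alpha$. The
variables $\hat a_i(X)+Z$ and $a(X)+Z$ have densities, so the gradients below
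exist almost surely. By \eqref{eq:shift}, \eqref{eq:conv} and (C),
\[
 \nabla f_i\bigl(a_i(X)+Z\bigr)=\nabla\hat v_i^\star\bigl(\hat a_i(X)+Z\bigr)
 \longrightarrow\nabla v^\star\bigl(a(X)+Z\bigr)\qquad\text{almost surely}.
\]
The left-hand side has law $\mu_1$ for every $i$, so
$(\nabla v^\star)_\#(\alpha*\gamma)=\mu_1$. The second condition in
\eqref{eq:bass} holds by Lemma~\ref{lem:C}. Hence $v$ is a Bass potential with
Bass measure $\alpha$. Tightness follows from Prokhorov's theorem.

\emph{Claim 2.} Apply Claim~1 to an arbitrary subsequence of $(i_k)$. Locally
uniform convergence to a continuous function implies both pointwise convergence
and epi-convergence, so the resulting Bass potential equals $\hat v$ on $I$. By
Lemma~\ref{lem:preserve}, this potential, and with it its Bass measure, does not
depend on the subsequence chosen. The measures therefore converge along all of
$(i_k)$.
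\end{proof}

\appendix
\section{Auxiliary Results}\label{sec:aux}

\subsection{Two standard arguments}\label{sec:standard}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
We follow \citet[Proposition~3.3]{HJLOP}. Fix an open set $U$ with $\mu_1(U)>0$.
For a martingale coupling $\kappa$, let $S(\kappa)=\{x:\kappa_x(U)>0\}$. A
countable mixture of martingale couplings with positive weights is a martingale
coupling, and its set $S$ is the union of theirs, up to a $\mu_0$-null set.
Mixing a maximising sequence thus gives a coupling $\kappa^U$ that maximises
$\mu_0(S(\kappa))$. If the complement $A$ of $S(\kappa^U)$ had positive measure,
irreducibility would provide a martingale coupling charging $A\times U$. Mixing
it with $\kappa^U$ would contradict maximality. So $\mu_0(S(\kappa^U))=1$.

Let $\pi$ be a mixture, with positive weights, of the $\kappa^U$ over all $U$ of
positive $\mu_1$-measure in a countable base of the topology. Then
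$\supp\pi_x\supseteq\supp\mu_1$ for $\mu_0$-a.e.\ $x$. The reverse inclusion
holds a.e.\ for any coupling.

Finally, let $\rho$ have barycentre $x$ and support $\supp\mu_1$. If $x\notin I$,
there is an $e\ne0$ with $e\cdot(y-x)\le0$ on $\supp\rho$. This function has
$\rho$-mean zero, so $\supp\rho$ lies in a hyperplane, which is impossible as $I$
is open. Hence $x\in I$. Apply this to $\rho=\pi_x$ and to $\rho=\mu_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:argmin}]
Subtracting a linear function from $h_i$ and $h$, we may assume $x=0$. Then
$h_i^\star(0)=-\inf h_i$ and $G_{h_i^\star}(0,b)=h_i(b)-\inf h_i$. The function
$h^\star$ is bounded by some $c$ on a closed ball of radius $\delta>0$ about $0$,
so $h(b)\ge\delta|b|-c$. Choose $R>0$ with $h(b)\ge h(0)+2$ for $|b|\ge R$. For
large $i$ we have $h_i(b)\ge h_i(0)+1$ for $|b|=R$, and by convexity for all
$|b|\ge R$. So $h$ and these $h_i$ attain their infima on the closed ball of
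radius $R$, where the convergence is uniform. Hence $\inf h_i\to\inf h$. If
$h_i(b_i)-\inf h_i\to0$, then $b_i$ eventually lies in this ball. Each of its
limit points minimises $h$, and so belongs to
$\partial h^\star(0)=\{\nabla h^\star(0)\}$.
\end{proof}

\subsection{Marginals in a proper affine subspace}\label{sec:degenerate}

Suppose that $I$ is not open. After a translation, $m=0$ and the affine hull of
$I$ is a linear subspace $V$, which also carries $\mu_0$. Let $P$ be the
orthogonal projection onto $V$. Fact (F) and Proposition~\ref{prop:spread} apply
within $V$. In the first iteration, $a_1(x)\in V$ may be any Borel choice of
subgradient of $v_0^C|_V$ at $x\in I$. This includes $P\nabla v_0^C(x)$ when the
full gradient exists.

For $i\ge1$ we have $\nabla f_i\in V$ a.e. Hence $f_i=f_i\circ P$, and $v_i$ and
$v_i^C$ equal $+\infty$ off $V$. Since $P_\#\gamma$ is the standard Gaussian law
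on $V$, the restrictions $v_i|_V$ are the iterates of the algorithm run in $V$
from the map $a_1$. Likewise, a Bass potential in $V$, extended by $+\infty$, is
a Bass potential in $\R^d$.

Once $a_1$ is given, Section~\ref{sec:proof} uses $v_0$ only as an admissible
function with $\Phi(v_0,a_1)<\infty$. It is therefore enough to find such a
function in $V$. Let $w=v_0$ on $V$ and $w=+\infty$ elsewhere. Then
$w^\star=w^\star\circ P\le v_0^\star$. So $w|_V$ is admissible, $w^C\ge v_0^C$,
and $w^C=+\infty$ off $V$. For $x\in I$, the subgradient inequality gives
\[
 (w^\star*\gamma)(a_1(x))=\sup_{y\in V}\bigl\{y\cdot a_1(x)-w^C(y)\bigr\}
 \le x\cdot a_1(x)-v_0^C(x).
\]
By \eqref{eq:cond}, $\Phi(w,a_1)\le\Ecal(v_0)<\infty$. This proves
Theorem~\ref{thm:full} in general.

\end{document}
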